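\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\artanh}{artanh}

\title{On the optimal message complexity of\\ Sinkhorn belief propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinkhorn belief propagation solves multi-marginal optimal transport (MOT) problems with graph-structured cost by rescaling one marginal at a time and passing messages to the next. Consider a tree with $m$ vertices, $L$ leaves, $n$ support points and costs at most $R$ on the leaf edges. Fan, Haasler, Karlsson and Chen showed that $\cO(\bar d\, mL^2R^2\epsilon^{-2}\log n)$ messages suffice for accuracy $\epsilon$, where $\bar d$ is the mean distance between leaves. We show that on every tree the best possible bound is obtained by replacing $\bar d$ with the power mean of order $1/2$ of these distances. The lower bound holds on a single instance for all regularization parameters, all update orders and all stopping rules, and a new sampling rule matches it up to a universal constant. The same holds for junction trees. For hidden Markov chains with inner costs at most $\kappa R$, the optimal factor is $\min\{\kappa,L\}$. At $\kappa=1$ it is attained by the cyclic rule, combined with a new rounding step.
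\end{abstract}

\section{Introduction}

Optimal transport began as a question about moving mass between two distributions. Entropic regularization \citep{cuturi} has made it a routine computation, and the same idea applies to problems that couple many distributions \citep{benamou}. In several of these problems, such as barycenters and filtering from aggregate data, the main object of interest is a marginal that is not prescribed.

A multi-marginal optimal transport (MOT) problem is specified by a cost tensor $\bC\in\mathbb{R}_+^{n^m}$ and by positive probability vectors $\mu_k\in\mathbb{R}^n$ for $k$ in a set $\Gamma\subset\{1,\dots,m\}$. Writing $P_k(\bB)$ for the $k$-th marginal of a tensor $\bB$, the problem is
\begin{equation}\label{eq:mot}
\OPT=\min\{\langle \bC,\bB\rangle:\ \bB\ge 0,\ P_k(\bB)=\mu_k\ \text{for all }k\in\Gamma\}.
\end{equation}
A feasible plan of cost at most $\OPT+\epsilon$ is called $\epsilon$-approximate.

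When $\bC$ is a sum of pairwise costs along a tree with leaf set $\Gamma$, Sinkhorn iterations can be carried out by passing messages from one updated leaf to the next, at $\cO(n^2)$ operations per message \citep{haaslertree,haaslerpgm}. Let $L=|\Gamma|$, let $R$ bound the costs on the leaf edges, and put
\[
M_0=\frac{mL^2R^2\log n}{\epsilon^2}.
\]
\citet[Theorems 2--4]{fan22} proved that uniformly random updates give an $\epsilon$-approximate plan after $\cO(\bar d(G)M_0)$ messages in expectation, where $\bar d(G)$ is the mean distance between leaves. The costs on the inner edges do not enter this bound. The factor $\bar d(G)$ looks like a side effect of random sampling, since a depth-first sweep updates all leaves with only $2m$ messages. We ask whether a better order can remove it.

\paragraph{Related work:}
The analysis of \citet{fan22} extends those for two marginals \citep{anr,dgk}, and on stars it agrees with the barycenter bound of \citet{kroshnin}. It leaves the cyclic rule open. Sweeps with $\cO(m)$ messages are used in practice \citep{beier}, but cyclic coordinate descent can be much slower than its random counterpart \citep{sunye}. \citet{fan24} regularize each edge separately and obtain a different algorithm. For bounded edge costs it needs $\tilde\cO(m^2\epsilon^{-2})$ iterations, each acting on all edges. Methods of other kinds reach the rate $\epsilon^{-1}$ for barycenters \citep{dt} and for dense tensors \citep{augustino}.

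Lower bounds for Sinkhorn iterations are known for matrix scaling \citep{kk,he}. \citet{wang} shows that, with two marginals and small regularization, the dual variables drift piecewise linearly while the plan stays nearly constant. Our construction uses such a drift. It also borrows from distributed optimization the idea of placing two halves of a problem far apart \citep{scaman}. We know of no earlier lower bound on the number of messages in Sinkhorn belief propagation.

\paragraph{Our contribution:}
We determine the optimal number of messages on each tree. It is governed by
\[
d_{1/2}(G)=\Big(\frac{1}{L(L-1)}\sum_{j,k\in\Gamma,\ j\ne k}\sqrt{d(j,k)}\Big)^2\ \le\ \bar d(G).
\]
For every tree we construct an instance on which every run needs $\Omega(d_{1/2}(G)M_0)$ messages before its unconstrained marginals can be completed to an $\epsilon$-approximate plan (Theorem~\ref{thm:lower}). The run may choose its regularization parameter and its update order with full knowledge of the instance. On stars, complete binary trees and hidden Markov chains, every factor in the message bound of \citet{fan22} is therefore necessary, including $\log n$. On other trees their bound can be improved by a factor of order $L$, and we give a rule that is optimal on all trees (Theorem~\ref{thm:upper}).

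The distance factor is caused by large inner costs. On hidden Markov chains with inner costs at most $\kappa R$, we show that the optimal factor is $\min\{\kappa,L\}$ (Theorem~\ref{thm:chain}). The upper bound relies on a rounding step that joins pieces of different iterates. This step also gives a guarantee for the cyclic rule (Theorem~\ref{thm:cyclic}). Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering\small
\caption{Number of messages (kernel products), in units of $M_0$.}\label{tab}
\begin{tabular}{llll}
\toprule
Problem & Method & Complexity & Paper\\
\midrule
Tree $G$ & uniform rule & $\cO(\bar d(G))$ & \citet{fan22}\\
 & best rule & $\Theta(d_{1/2}(G))$ & Theorems \ref{thm:lower}, \ref{thm:upper}\\
\midrule
Chain, inner costs $\le\kappa R$, & uniform rule & $\cO(L)$ & \citet{fan22}\\
$1\le\kappa\le L$ & local regularization & $\tilde\cO(\kappa^2)$ & \citet{fan24}\\
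 & best rule & $\Theta(\kappa)$ & Theorem \ref{thm:chain}\\
\midrule
Bounded degree, $m=\cO(L)$, & cyclic rule & $\cO(\log^2L)$ & Theorem \ref{thm:cyclic}\\
all costs $\le R$ & any rule & $\Omega(1)$ & Theorem \ref{thm:cyclic}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation:}
Graph distance is $d(u,v)$, and $d(G)$ is the diameter. The joint marginal of $\bB$ on two vertices is $P_{u,v}(\bB)$. The oscillation of a vector is its largest entry minus its smallest. All implied constants are universal, as are $c_0,c_1>0$. Throughout, $n\ge2$ and $0<\epsilon\le LR$.

\section{Graph-structured MOT}

Let $G=(V,E)$ be a connected graph with $m\ge3$ vertices, and let
\[
\bC(\bx)=\sum_{(u,v)\in E}C^{(u,v)}(x_u,x_v),\qquad C^{(u,v)}\ge0 .
\]
We assume that $L\ge2$ and that each $k\in\Gamma$ has a single neighbour $\ell_k$. The edges $(k,\ell_k)$ are \emph{leaf edges}, and their costs are at most $R$. All other edges are \emph{inner edges}, and vertices outside $\Gamma$ are \emph{free}. Until Section~\ref{sec:general}, $G$ is a tree and $\Gamma$ is its set of leaves.

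\begin{example}
In a fixed-support barycenter problem $G$ is a star, and $d_{1/2}(G)=\bar d(G)=2$. In a hidden Markov chain the free vertices form a path $v_1,\dots,v_L$ with one leaf attached to each. Both means are then of order $L$.
\end{example}

Fix a \emph{centroid} $o$, that is, a free vertex such that each component of $G-o$ contains at most $L/2$ vertices of $\Gamma$. We call these components branches, and we set $\sigma=\sum_{k\in\Gamma}\sqrt{d(o,k)}$. We always have $\sqrt{d(j,k)}\le\sqrt{d(o,j)}+\sqrt{d(o,k)}$. For each $k$, at least $L/2$ leaves $j$ satisfy $d(j,k)\ge d(o,k)$. Hence
\begin{equation}\label{eq:sigma}
\sigma/2\ \le\ L\sqrt{d_{1/2}(G)}\ \le\ 2\sigma .
\end{equation}

\section{Sinkhorn belief propagation and its update rules}\label{sec:alg}

A \emph{run} consists of a parameter $\eta>0$ and a sequence $k_1,\dots,k_T\in\Gamma$. It starts from the probability tensor $\bB^0\propto e^{-\bC/\eta}\prod_{k\in\Gamma}\mu_k$ and computes
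\begin{equation}\label{eq:update}
\bB^t(\bx)=\bB^{t-1}(\bx)\,\frac{\mu_k(x_k)}{[P_k(\bB^{t-1})](x_k)},\qquad k=k_t .
\end{equation}
Repeating an update has no effect, so we delete immediate repetitions.

Belief propagation implements \eqref{eq:update} as a walk on $G$. All messages directed towards the position of the walk are kept up to date. Crossing an edge takes one new message. This costs $\cO(n^2)$ operations if each vertex stores the product of its incoming messages. The joint marginal on that edge is available at the same cost, and a leaf can be updated when the walk is at it. As in \citet[Algorithm 1]{fan22}, a run thus uses at least
\begin{equation}\label{eq:M}
M=1+\sum_{t=2}^Td(k_{t-1},k_t)\ \ge\ T
\end{equation}
messages. The iterates are in general infeasible, so we must also say what a run may output.

\begin{defn}\label{def:success}
A feasible plan $\widehat\bB$ is \emph{extracted} from a run if, for each free vertex $v$, the marginal $P_v(\widehat\bB)$ lies in the convex hull of $P_v(\bB^0),\dots,P_v(\bB^T)$. The run is \emph{successful} if some extracted plan is $\epsilon$-approximate.
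\end{defn}

\begin{remark}
The rounding of \citet[Algorithm 2]{fan22} keeps the free marginals of the last iterate, so its output is extracted. The definition also allows averaging, using different iterates at different vertices, and solving the transport problem on each edge exactly. A bound for all successful runs covers random, cyclic, greedy and adaptive rules, with any stopping criterion.
\end{remark}

The iterates have the form $\bB^t=\exp((\sum_k\lambda_k^t-\bC)/\eta)\prod_k\mu_k$, where the vectors $\lambda_k^0$ are constant and step $t$ changes only $\lambda_{k_t}$. Define
\[
\Phi^t=\sum_{k\in\Gamma}\langle\mu_k,\lambda^t_k+\eta\log\mu_k\rangle,
\qquad
s_t=\|\bB^t-\bB^{t-1}\|_1=\|P_{k_t}(\bB^{t-1})-\mu_{k_t}\|_1 .
\]
We use three standard facts; compare \citet[Lemmas 1 and 3]{fan22}:
\begin{equation}\label{eq:facts}
\operatorname{osc}(\lambda_k^t)\le R,\qquad \Phi^t\le\OPT,\qquad \Phi^t-\Phi^{t-1}\ge\tfrac\eta2s_t^2 .
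\end{equation}
The first holds because, after an update at $k$, the vector $e^{-\lambda_k/\eta}$ is a positive combination of the columns of $e^{-C^{(k,\ell_k)}/\eta}$. The second follows by integrating $\log\bB^t\le0$ against an optimal plan. The third is Pinsker's inequality, since the increment equals $\eta\,\mathrm{KL}(\mu_{k_t}\,|\,P_{k_t}(\bB^{t-1}))$.

\section{Tree-structured MOT analysis}

We first prove the lower bound and then give rules that match it. The lemmas of this section are proved in the appendix.

\subsection{A lower bound for all update rules}

The hard instance is a product of small problems. Lemmas~\ref{lem:gadget}--\ref{lem:product} describe them and do not require $G$ to be a tree.

A \emph{gadget} is given by disjoint sets $A_+,A_-\subset\Gamma$ of equal size $a\ge1$, a subtree $F$ of free vertices that contains their neighbours, and numbers $r>0$ and $0<\delta\le1/16$. Put $A=A_+\cup A_-$. Each $k\in A_\pm$ carries a spin $x_k\in\{-1,1\}$ with prescribed mean $\pm\delta$. Each $v\in F$ carries two spins $z_v=(z_v^+,z_v^-)$. With $\zeta_k=z_{\ell_k}^\pm$ for $k\in A_\pm$, the cost is
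\begin{equation}\label{eq:gadget}
\sum_{k\in A}\Big(r\,\ind[x_k\ne\zeta_k]+\frac r4\,\ind[z^+_{\ell_k}\ne z^-_{\ell_k}]\Big)
+3ar\sum_{(u,v)\in E(F)}\ind[z_u\ne z_v].
\end{equation}
A good plan must put mass of order $\delta$ on states with $z_v^+\ne z_v^-$. The iterates ignore these states until the dual variables of $A_+$ and $A_-$ have drifted far apart. We show that updates within one of the two sets produce almost no drift, in whatever order they are made.

List the updates of a run that fall in $A$. Let $U$ be their number. Let $N$ be the number of \emph{alternations}, that is, consecutive pairs in this list with one member in $A_+$ and the other in $A_-$.

\begin{lemma}\label{lem:gadget}
Put $J=ar/\eta$ and $\xi=13|F|e^{-J/4}$. If
\begin{equation}\label{eq:stuck}
U+1\le\frac{\delta}{4\xi}\qquad\text{and}\qquad N+2\le\frac{J}{32\delta},
\end{equation}
then every plan for the gadget that is extracted from the run exceeds the optimal cost by at least $ar\delta/4$.
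\end{lemma}

A second problem, the \emph{label problem}, forces $\eta$ to be small. Root a spanning tree of $G$ at a free vertex. Each vertex carries a label in $\{1,\dots,\nu\}$, where $\nu\ge3$, and the labels on $\Gamma$ are prescribed to be uniform. Each free vertex also carries a flag, idle or active. The edge from a parent $u$ to a child costs $\beta$ if $u$ is idle. If $u$ is active, it costs $2\beta$ when the two labels differ and $0$ otherwise.

\begin{lemma}\label{lem:label}
The label problem has optimal cost $0$. If $\eta\ge\beta/\log(\nu-1)$, then every extracted plan costs at least $\beta(m-1)/2$.
\end{lemma}

The next lemma combines the label problem with several gadgets. The number $d_i$ will be the price of an alternation in gadget $i$.

\begin{lemma}\label{lem:product}
Let $(A^i_+,A^i_-,F_i)$ be finitely many triples as above, with sizes $a_i$ and pairwise disjoint sets $A^i$. Suppose that each vertex lies in at most $b$ of the subtrees $F_i$. Let $d_i\ge1$ and $\Sigma=\sum_ia_i\sqrt{d_i}$. Assume that $n$ is a power of two and that, for all $i$,
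\[
n\ge16^{b+1},\qquad d_i\le n,\qquad |F_i|\le2a_in,\qquad \epsilon\le\frac{R\Sigma}{3200\sqrt{d_i}} .
\]
Then there is an instance with $n$ support points on which every successful run satisfies
\[
\eta<\frac{8\epsilon}{m\log n}\qquad\text{and}\qquad
\sum_i(U_i+d_iN_i)\ \ge\ 2^{-18}\,\frac{\Sigma^2mR^2\log n}{\epsilon^2}.
\]
Its leaf-edge costs are at most $R$. Its cost on an inner edge $e$ is at most $R\max\{1,\sum_{i:\,e\in E(F_i)}a_i\}$.
\end{lemma}

It remains to place gadgets in an arbitrary tree. We use one for each distance scale, and we charge different scales to disjoint sets of edges.

\begin{lemma}\label{lem:tree}
There are at most $1+\log_{16}d(G)$ pairs $(A_+^i,A_-^i)$ of leaf sets, all disjoint and with $|A_+^i|=|A_-^i|=a_i\ge1$, and there are numbers $1\le d_i\le d(G)$, such that $\sum_ia_i\sqrt{d_i}\ge\sigma/48$ and every run satisfies $\sum_i(U_i+d_iN_i)\le3M$.
\end{lemma}

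\begin{theorem}\label{thm:lower}
Let $G$ be any tree, let $n\ge256\,d(G)$ be a power of two, and let $\epsilon\le c_0LR\sqrt{d_{1/2}(G)/d(G)}$. There is an instance on $G$ with leaf-edge costs at most $R$ on which every successful run has
\[
M\ \ge\ c_1\,\frac{d_{1/2}(G)\,mL^2R^2\log n}{\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Take the sets of Lemma~\ref{lem:tree}. Let $F_i$ be the union of the paths from $o$ to the neighbours of $A^i$. Then $|F_i|\le2a_id(G)$. With $b=1+\lfloor\log_{16}d(G)\rfloor$ we have $16^{b+1}\le256\,d(G)\le n$. By \eqref{eq:sigma}, $\Sigma\ge L\sqrt{d_{1/2}(G)}/96$. Lemma~\ref{lem:product} therefore applies with $c_0=1/(96\cdot3200)$, and it gives $3M\ge2^{-18}96^{-2}d_{1/2}(G)M_0$.
\end{proof}

Since $\sigma\ge\sqrt{d(G)}$, the theorem covers all $\epsilon\le c_0R/2$. When $d_{1/2}(G)$ is comparable to $d(G)$, it covers $\epsilon$ up to a constant multiple of $LR$.

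\subsection{A matching update rule}

We group the updates into rounds and build a feasible plan from the iterates of one round. Root $G$ at a free vertex, and write $u\to v$ when $v$ is a child of $u$. Consider a round that starts from $\bB^{t_0}$. Times $t_v\ge t_0$, $v\in V$, are \emph{admissible} if the root has time $t_0$ and no leaf at or below $v$ is updated in steps $t_0+1,\dots,t_v$. For such times put
\begin{equation}\label{eq:E}
\cE=R\sum_{k\in\Gamma}\|P_k(\bB^{t_k})-\mu_k\|_1+\sum_{u\to v}\|C^{(u,v)}\|_\infty\|\bB^{t_v}-\bB^{t_u}\|_1 .
\end{equation}

\begin{lemma}\label{lem:patch}
Given admissible times and the matrices $P_{u,v}(\bB^{t_v})$ for $u\to v$, one can compute in $\cO(mn^2)$ operations the edge marginals of an extracted plan $\widehat\bB$ with
\[
\langle\bC,\widehat\bB\rangle\le\Phi^{t_0}+2\eta m\log n+3\cE .
\]
\end{lemma}

Call the round \emph{good} if $\langle\bC,\widehat\bB\rangle\le\Phi^{t_0}+\epsilon$, and \emph{bad} otherwise. This condition can be tested. By \eqref{eq:facts}, the plan of a good round is $\epsilon$-approximate. All rules below use $\eta=\epsilon/(4m\log n)$.

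\begin{lemma}\label{lem:count}
Suppose that every round satisfies $\E[\cE^2]\le Q\,\E[\sum_ts_t^2]$. Here the sum is over the steps of the round, and the expectations are conditional on the earlier rounds. Then the expected total number of bad rounds is at most $576\,Q\,m\log n/\epsilon^2$.
\end{lemma}

Non-uniform sampling is a familiar device in coordinate descent \citep{nesterov}. We use it to balance progress against travel. Put $Z=\sum_{k\in\Gamma}d(o,k)^{-1/2}$. A round of the \emph{square-root rule} has two steps.
\begin{enumerate}
\item With probability $\chi=\sigma/(Zm)$, compute the plan of Lemma~\ref{lem:patch} with all $t_v=t_0$. Return it if the round is good.
\item Update a leaf $k$ drawn with probability $p_k=d(o,k)^{-1/2}/Z$.
\end{enumerate}
Note that $\sigma/Z=\sum_kp_kd(o,k)\le m$, so $\chi\le1$.

\begin{theorem}\label{thm:upper}
On every tree, the square-root rule returns an extracted $\epsilon$-approximate plan. In expectation it uses $\cO(d_{1/2}(G)M_0)$ messages and $\cO(d_{1/2}(G)M_0n^2)$ operations, including the stopping tests.
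\end{theorem}

\begin{proof}
Let $e_k=\|P_k(\bB^{t_0})-\mu_k\|_1$. By the Cauchy--Schwarz inequality,
\[
\cE^2=R^2\Big(\sum_ke_k\Big)^2\le R^2\Big(\sum_k\frac1{p_k}\Big)\sum_kp_ke_k^2=R^2Z\sigma\,\E[s_{t_0+1}^2].
\]
So Lemma~\ref{lem:count} applies with $Q=R^2Z\sigma$. Each good round stops the algorithm with probability $\chi$, so the expected number of good rounds is at most $1/\chi$.

Charge $2d(o,k)$ messages to an update at $k$ and $\cO(m)$ messages to a test. Together with $\cO(m)$ initial messages, these charges cover the whole walk. The charge of a round has mean $\cO(\sigma/Z)$ and is independent of whether the round is reached. The expected total is thus
\[
\cO\Big(m+\frac\sigma Z\Big(\frac{R^2Z\sigma m\log n}{\epsilon^2}+\frac{Zm}{\sigma}\Big)\Big)
=\cO\Big(m+\frac{\sigma^2mR^2\log n}{\epsilon^2}\Big).
\]
The claim follows from \eqref{eq:sigma} and $\epsilon\le LR$.
\end{proof}

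\subsection{Bounded inner costs and the cyclic rule}

Consider a hidden Markov chain with inner costs at most $\kappa R$, where $\kappa\in\{1,\dots,L\}$. Cut it into $q=\lceil L/\kappa\rceil$ consecutive windows, each with at most $\kappa$ free vertices and their leaves. A round of the \emph{window rule} visits the windows in order and updates one uniformly random leaf in each. For $\kappa=1$ this is the cyclic rule. We root the chain at $v_1$, set $t_v=t_0+j-1$ for all vertices of window $j$, and stop after the first good round.

\begin{theorem}\label{thm:chain}
The window rule returns an extracted $\epsilon$-approximate plan after $\cO(\kappa M_0)$ messages and $\cO(\kappa M_0n^2)$ operations in expectation. Conversely, let $L\ge3$, let $n\ge\max\{256,\kappa\}$ be a power of two, and let $\epsilon\le c_0LR$. Then some instance with inner costs at most $\kappa R$ forces $M=\Omega(\kappa M_0)$ for every successful run.
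\end{theorem}

\begin{proof}
The times are admissible. The matrices for Lemma~\ref{lem:patch} are recorded by walking over the edges of each window before its update, so a round takes $\cO(L)$ messages. Number the steps of the round $1,\dots,q$, and let $\bar s_j$ be the conditional mean of $s_j$ given the earlier steps. The leaves of window $j$ contribute at most $\kappa R\bar s_j$ to the first sum in \eqref{eq:E}. Only edges between windows contribute to the second sum. Hence
\[
\cE\le\kappa R\sum_{j=1}^q(\bar s_j+s_j),\qquad \E[\cE^2]\le4q\kappa^2R^2\sum_{j=1}^q\E[s_j^2],
\]
by the Cauchy--Schwarz and Jensen inequalities. As $q\le2L/\kappa$, Lemma~\ref{lem:count} applies with $Q=8\kappa LR^2$ and gives the upper bound.

For the lower bound let $a=\lceil\kappa/6\rceil$, so that $a\le\kappa$ and $3a\le L$. Take $\lfloor L/(3a)\rfloor\ge L/(6a)$ disjoint paths $F_i$, each with $3a$ free vertices. Let $A^i_+$ and $A^i_-$ be the leaves at the first $a$ and the last $a$ vertices of $F_i$, and set $d_i=a$. An alternation in gadget $i$ crosses at least $a$ edges of $F_i$. Thus $\sum_i(U_i+d_iN_i)\le2M$. Lemma~\ref{lem:product} applies with $b=1$ and $\Sigma\ge L\sqrt a/6$, and its inner costs are at most $aR$.
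\end{proof}

For $\kappa>L$, Theorem~\ref{thm:upper} and the case $\kappa=L$ show that the optimal factor is of order $L$.

On a general rooted tree, a round of the \emph{cyclic rule} is a depth-first traversal that updates each leaf on arrival. As in heavy-path decompositions \citep{st}, we single out at each vertex a child with the most leaves at or below it. We visit that child last. Let $t_v$ be the number of updates made before the traversal first reaches $v$, counting earlier rounds, and stop after the first good round.

\begin{theorem}\label{thm:cyclic}
Let $G$ have maximum degree $\Delta$, and let all edge costs be at most $R$. The cyclic rule deterministically returns an extracted $\epsilon$-approximate plan after $\cO(\Delta^2\log^2(L)\,(m/L)M_0)$ messages. If $n\ge\max\{4^{\Delta+2},d(G)\}$ is a power of two and $\epsilon\le c_0LR$, then some such instance forces $M=\Omega(M_0)$ for every successful run.
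\end{theorem}

\begin{proof}
The times are admissible, and the first term of \eqref{eq:E} equals $R\sum_ts_t$. For $u\to v$, the norm $\|\bB^{t_v}-\bB^{t_u}\|_1$ is at most the sum of $s_t$ over the updates at or below earlier children of $u$. A child that is not visited last has at most half the leaves of its parent. The path from the root to a leaf therefore enters at most $\log_2L$ such children, and each update is counted for at most $(\Delta-1)\log_2L$ edges. This gives $\cE\le R\Delta\log_2(L)\sum_ts_t$. Apply Lemma~\ref{lem:count} with $Q=LR^2\Delta^2\log_2^2L$, and note that a round takes $\cO(m)$ messages.

For the lower bound, choose $\lfloor L/2\rfloor$ disjoint pairs of leaves with the least total distance. Their paths are edge-disjoint, since two pairs sharing an edge could be re-paired at a smaller total distance. Use one gadget per pair, with $a_i=d_i=1$ and with $F_i$ the interior of its path. Then $\sum_i(U_i+N_i)\le2M$. Lemma~\ref{lem:product} applies with $b=\lfloor\Delta/2\rfloor$ and $\Sigma\ge L/3$.
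\end{proof}

\section{Extension to general graphs}\label{sec:general}

Now let $G$ contain cycles. Following \citet{fan22}, messages are passed on a junction tree $\cT$ for $G$, with $|\cT|$ clusters. We assume that each $k\in\Gamma$ has a leaf cluster $\{k\}$ attached to a cluster $\{k,\ell_k\}$. The iterates \eqref{eq:update} do not depend on $\cT$. Distances in \eqref{eq:M} and in $d_{1/2}(\cT)$ are now measured in $\cT$, between the clusters $\{k\}$.

\begin{theorem}\label{thm:general}
For every such pair $(G,\cT)$, the square-root rule on $\cT$, with $\chi=\sigma/(Z|\cT|)$, returns an extracted $\epsilon$-approximate plan after $\cO(|\cT|+d_{1/2}(\cT)M_0)$ messages in expectation. Conversely, let $n\ge256\max\{m,d(\cT)\}$ be a power of two, and let $\epsilon\le c_0LR\sqrt{d_{1/2}(\cT)/d(\cT)}$. Then some instance on $G$ forces $M\ge c_1d_{1/2}(\cT)M_0$ for every successful run.
\end{theorem}

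\begin{proof}
The proofs of \eqref{eq:sigma} and Lemma~\ref{lem:tree} use only that $\Gamma$ is a set of leaves, so they apply to $\cT$. Take every $F_i$ to be a spanning tree of the free vertices of $G$. The lower bound then follows from Lemma~\ref{lem:product}, as in Theorem~\ref{thm:lower}.

The upper bound needs Lemma~\ref{lem:patch} only with all $t_v=t_0$. The entropy of $\bB^{t_0}$ is at most $m\log n$. With \eqref{eq:facts}, this gives
\[
\langle\bC,\bB^{t_0}\rangle\le\sum_k\langle\lambda_k^{t_0},P_k(\bB^{t_0})\rangle+\eta m\log n\le\Phi^{t_0}+2\eta m\log n+\cE/2 .
\]
Round each matrix $P_{\ell_k,k}(\bB^{t_0})$ to the marginals $P_{\ell_k}(\bB^{t_0})$ and $\mu_k$, using \eqref{eq:anr} below. Use the result to redefine the conditional law of $x_k$ given $x_{\ell_k}$. This keeps the joint law of the free vertices and adds at most $2\cE$ to the cost. A test takes $\cO(|\cT|)$ messages. The rest of the proof of Theorem~\ref{thm:upper} is unchanged.
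\end{proof}

\section{Discussion of results}

The message bound of \citet{fan22} is optimal exactly when $\bar d(G)$ and $d_{1/2}(G)$ have the same order. This includes hidden Markov chains, complete binary trees, and barycenter problems in which each input has its own cost matrix. By Lemma~\ref{lem:product}, their choice $\eta=\epsilon/(2m\log n)$ cannot be enlarged by a factor of $16$.

The two means can also be far apart. Replace one edge of a star by a path of length $L^2$. Then $\bar d(G)=\Theta(L)$ and $d_{1/2}(G)=\Theta(1)$, so Theorem~\ref{thm:upper} improves the earlier bound by a factor of order $L$. On chains with $\kappa$ of order $\sqrt L$, Theorem~\ref{thm:chain} improves both earlier bounds in Table~\ref{tab} by a factor of order $\sqrt L$. When all costs are at most $R$, local regularization \citep{fan24} already avoids the distance factor. In that case our results show that the ordinary cyclic iteration also avoids it on chains. On bounded-degree trees with $m=\cO(L)$ it replaces that factor by $\log^2L$.

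The scope of the lower bounds is as follows. They concern the iteration \eqref{eq:update} with a fixed $\eta$ and up-to-date messages. They do not cover momentum, decreasing $\eta$, local regularization or other algorithms for \eqref{eq:mot}. They count messages and make no claim about the cost of one message. Finally, they are stated in terms of $R$, as are Theorems 2--4 of \citet{fan22}. That paper also derives a bound with $\|\bC\|_\infty$ in place of $LR$. On stars $\|\bC\|_\infty\le LR$, so this form is sharp as well. On deep trees our instances can have $\|\bC\|_\infty\gg LR$, and we do not claim that the distance factor is necessary in that form.

\section{Conclusion}

We have determined, up to a universal constant, the worst-case number of messages that Sinkhorn belief propagation needs on each tree under the best update order. The distance between leaves is a real obstruction when inner costs are large. On chains, it disappears linearly as those costs decrease. Two questions remain. One is the optimal complexity when each edge of a general tree has its own cost bound. The other is how much a decreasing regularization parameter can save.

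\begin{thebibliography}{99}\small
\bibitem[Altschuler et~al.(2017)]{anr} J.~Altschuler, J.~Weed and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem[Augustino et~al.(2026)]{augustino} B.~Augustino, Y.~Sun, A.~Acharya, S.~Chakrabarti, J.~L.~Kim, S.~H.~Sureshbabu and C.~Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513, 2026.
\bibitem[Beier et~al.(2023)]{beier} F.~Beier, J.~von Lindheim, S.~Neumayer and G.~Steidl. Unbalanced multi-marginal optimal transport. \emph{J. Math. Imaging Vision}, 2023.
\bibitem[Benamou et~al.(2015)]{benamou} J.-D.~Benamou, G.~Carlier, M.~Cuturi, L.~Nenna and G.~Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 2015.
\bibitem[Cuturi(2013)]{cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
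\bibitem[Dvinskikh and Tiapkin(2021)]{dt} D.~Dvinskikh and D.~Tiapkin. Improved complexity bounds in Wasserstein barycenter problem. \emph{AISTATS}, 2021.
\bibitem[Dvurechensky et~al.(2018)]{dgk} P.~Dvurechensky, A.~Gasnikov and A.~Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}, 2018.
\bibitem[Fan et~al.(2022)]{fan22} J.~Fan, I.~Haasler, J.~Karlsson and Y.~Chen. On the complexity of the optimal transport problem with graph-structured cost. \emph{AISTATS}, 2022. arXiv:2110.00627.
\bibitem[Fan et~al.(2024)]{fan24} J.~Fan, I.~Haasler, Q.~Zhang, J.~Karlsson and Y.~Chen. A parallel framework for graphical optimal transport. arXiv:2406.10849, 2024.
\bibitem[Haasler et~al.(2021a)]{haaslertree} I.~Haasler, A.~Ringh, Y.~Chen and J.~Karlsson. Multimarginal optimal transport with a tree-structured cost and the Schr\"odinger bridge problem. \emph{SIAM J. Control Optim.}, 2021.
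\bibitem[Haasler et~al.(2021b)]{haaslerpgm} I.~Haasler, R.~Singh, Q.~Zhang, J.~Karlsson and Y.~Chen. Multi-marginal optimal transport and probabilistic graphical models. \emph{IEEE Trans. Inform. Theory}, 2021.
\bibitem[He(2025)]{he} K.~He. Phase transition of the Sinkhorn--Knopp algorithm. arXiv:2507.09711, 2025.
\bibitem[Kalantari and Khachiyan(1993)]{kk} B.~Kalantari and L.~Khachiyan. On the rate of convergence of deterministic and randomized RAS matrix scaling algorithms. \emph{Oper. Res. Lett.}, 1993.
\bibitem[Kroshnin et~al.(2019)]{kroshnin} A.~Kroshnin, N.~Tupitsa, D.~Dvinskikh, P.~Dvurechensky, A.~Gasnikov and C.~Uribe. On the complexity of approximating Wasserstein barycenters. \emph{ICML}, 2019.
\bibitem[Nesterov(2012)]{nesterov} Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 2012.
\bibitem[Scaman et~al.(2017)]{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
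\bibitem[Sleator and Tarjan(1983)]{st} D.~Sleator and R.~Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.}, 1983.
\bibitem[Sun and Ye(2021)]{sunye} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.}, 2021.
\bibitem[Wang(2026)]{wang} G.~Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026.
\end{thebibliography}

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:gadget}}

\paragraph{The iterates.}
Put $K=r/\eta$, so that $J=aK$, and put $g_k=\pm\delta$ for $k\in A_\pm$. Let $\bC$ be the cost \eqref{eq:gadget}. Every iterate is a probability law proportional to $\exp(\sum_{k\in A}\theta_kx_k-\bC/\eta)$. Initially $\theta_k=\artanh g_k$. An update at $k\in A$ adds $\artanh g_k-\artanh\E[x_k]$ to $\theta_k$, and other updates change nothing.

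Summing over $x_k$ leaves a factor proportional to $\exp(w(\theta_k)\zeta_k)$, where
\[
w(\theta)=\frac12\log\frac{\cosh(\theta+K/2)}{\cosh(\theta-K/2)} .
\]
The function $w$ is odd, with $|w|\le K/2$ and $0<w'\le\min\{1,K/2\}$. Let $y_k=\E[\zeta_k]$. Conditioning on $\zeta_k$ gives $\E[x_k]=h(y_k,\theta_k)$, where
\[
h(y,\theta)=\frac{1+y}2\tanh(\theta+K/2)+\frac{1-y}2\tanh(\theta-K/2).
\]
For $|y|\le1$ this function is strictly increasing in both arguments, and $\partial_yh\le1$. Set
\[
W_\pm=\sum_{k\in A_\pm}w(\theta_k),\qquad S=W_++W_-,\qquad D=W_+-W_- .
\]

\paragraph{Coherence.}
Call a configuration $z$ \emph{coherent} if all its $2|F|$ spins are equal. The two coherent configurations have weights $e^{\pm S}$, which sum to at least $2$. The two other configurations in which $z_v$ does not depend on $v$ have weights $e^{\pm D-J/2}$. All remaining configurations have total weight at most
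\[
e^{J}\cdot4\big((1+3e^{-3J})^{|F|-1}-1\big)\le24|F|e^{-2J}.
\]
Here we used $3|F|e^{-3J}\le\xi\le\delta/4$, which follows from \eqref{eq:stuck}. Consequently,
\begin{equation}\label{eq:coh}
|D|\le J/4\quad\Longrightarrow\quad\Prob(z\text{ is not coherent})\le\xi .
\end{equation}
In that case, for all $j,k\in A$,
\begin{equation}\label{eq:close}
|y_j-y_k|\le2\xi,\qquad|y_k-\tanh S|\le2\xi .
\end{equation}

\paragraph{An invariant.}
Let $\rho_u=\delta+2u\xi$. We claim that after $u\le U$ updates in $A$,
\begin{equation}\label{eq:inv}
|D|\le J/4,\qquad|y_k|\le\rho_u,\qquad h(-\rho_u,\theta_k)\le g_k\le h(\rho_u,\theta_k)\quad(k\in A).
\end{equation}
By \eqref{eq:stuck}, $\rho_u+2\xi\le3\delta/2$. So \eqref{eq:inv} and \eqref{eq:close} imply $|\tanh S|\le3\delta/2$, and hence $|S|\le2\delta$.

For $u=0$ we have $S=0$ and $|D|\le J\artanh\delta\le J/8$. Thus $|y_k|\le2\xi\le\delta$. The addition formula for $\tanh$ gives $h(g_k\tanh(K/2),\theta_k)=g_k$, which implies the last part of \eqref{eq:inv}.

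Suppose that \eqref{eq:inv} holds up to some $u<U$. Let the next update change $\theta_k$ to $\theta_k'$, and use primes for the new values of the other quantities.

An update in $A_+$ changes $D$ and $S$ by equal amounts, and an update in $A_-$ changes them by opposite amounts. Along consecutive updates on one side these changes telescope, so $D$ moves by at most $4\delta$. The first $u$ updates form at most $N+1$ such stretches. Hence $|D|\le J/8+4\delta(N+1)$ before the new update.

Both $\E[x_k]$ and $g_k$ lie between $h(-\rho_u,\theta_k)$ and $h(\rho_u,\theta_k)$, so they differ by at most $2\rho_u\le3\delta$. In particular both lie in $[-1/4,1/4]$, and $|\theta_k'-\theta_k|\le4\delta$. Since $w'\le1$,
\[
|D'|\le J/8+4\delta(N+2)\le J/4 .
\]

Suppose that $\theta_k'\ge\theta_k$; the other case is symmetric. The update tilts the law of $z$ by $\exp((w(\theta_k')-w(\theta_k))\zeta_k)$, so $y_k'\ge y_k\ge-\rho_u$. Moreover,
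\[
h(y_k',\theta_k')=g_k\le h(\rho_u,\theta_k)\le h(\rho_u,\theta_k'),
\]
so $y_k'\le\rho_u$. It follows that $h(-\rho_u,\theta_k')\le g_k\le h(\rho_u,\theta_k')$. For $j\ne k$ the parameter $\theta_j$ is unchanged, and \eqref{eq:close} gives $|y_j'|\le\rho_u+2\xi$. This proves \eqref{eq:inv} for $u+1$.

\paragraph{The cost.}
By \eqref{eq:coh}, every iterate satisfies $\Prob(z_v^+\ne z_v^-)\le\xi$ for each $v\in F$. So does every extracted plan. Fix such a plan, and match $A_+$ with $A_-$. For a matched pair $(j,k)$ the prescribed means force $\Prob(x_j\ne x_k)\ge\delta$. Therefore
\[
\delta\le\Prob(x_j\ne\zeta_j)+\Prob(x_k\ne\zeta_k)+\Prob(z_u\ne z_v\text{ for some }(u,v)\in E(F))+\xi .
\]
Multiply by $r$ and sum over the $a$ pairs. This shows that the plan costs at least $ar(\delta-\xi)\ge3ar\delta/4$.

For comparison, give all $z_v$ a common value. Let it be $(1,-1)$ with probability $\delta$, and each of $(1,1)$ and $(-1,-1)$ with probability $(1-\delta)/2$. Setting $x_k=\zeta_k$ gives a feasible plan of cost $ar\delta/2$. \qed

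\subsection{Proof of Lemma~\ref{lem:label}}

Making all flags active and all labels equal to one uniform label gives a feasible plan of cost $0$. By symmetry each label is uniform under $\bB^0$, so all iterates equal $\bB^0$.

Put $x=e^{-\beta/\eta}$ and sum out the labels from the bottom of the spanning tree. An edge contributes $\nu x$ if its parent is idle and $1+(\nu-1)x^2$ if its parent is active. The flags are therefore independent. If $\eta\ge\beta/\log(\nu-1)$, then $x\ge1/(\nu-1)$ and
\[
\nu x-1-(\nu-1)x^2=(1-x)\big((\nu-1)x-1\big)\ge0 .
\]
Each free vertex is then idle with probability at least $1/2$, under $\bB^0$ and under any extracted plan. So each of the $m-1$ tree edges has expected cost at least $\beta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

\paragraph{The instance.}
Choose
\[
r=\frac R4,\qquad\delta_i=\frac{8\epsilon\sqrt{d_i}}{r\Sigma}\le\frac1{100},\qquad
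\beta=\frac{4\epsilon}m,\qquad\nu=\frac{n}{2\cdot4^b}\ge2\sqrt n .
\]
The state of a vertex is the tuple of its states in the label problem and in all gadgets. The number of tuples is a power of two and at most $2\nu4^b=n$. Add dummy bits of zero cost to make it exactly $n$. Let the cost be the sum of the individual costs. Let $\mu_k$ be the product of the individual prescribed laws, uniform on dummy bits.

Since $\Sigma\le(m/2)\max_i\sqrt{d_i}$, we have $\epsilon\le mR/6400$ and $2\beta\le R/4$. A leaf edge costs at most $5r/4+2\beta\le R$. An inner edge $e$ costs at most $2\beta+3r\sum_{i:\,e\in E(F_i)}a_i$. These give the stated cost bounds.

The tensor $\bB^0$ is a product over the individual problems, and \eqref{eq:update} acts on each factor separately. The optimal value is the sum of the individual optimal values. An extracted plan projects to an extracted plan of each factor, and its excess cost is the sum of their nonnegative excess costs.

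\paragraph{The parameter $\eta$.}
Fix a successful run. As $\beta(m-1)/2>\epsilon$ and $\nu-1\ge\sqrt n$, Lemma~\ref{lem:label} gives $\eta<8\epsilon/(m\log n)$. In particular $r/\eta\ge1$.

\paragraph{Counting updates.}
Give gadget $i$ the weight $\omega_i=a_i\sqrt{d_i}/\Sigma$. These weights sum to one. By Lemma~\ref{lem:gadget}, a gadget satisfying \eqref{eq:stuck} has excess cost at least $a_ir\delta_i/4=2\epsilon\omega_i$. Such gadgets therefore have total weight at most $1/2$. There are at most $m/2$ gadgets, so those with $\omega_i<1/(2m)$ have total weight at most $1/4$. Let $I$ be the set of the remaining gadgets. Its weight is at least $1/4$.

For $i\in I$,
\[
J_i\delta_i=\frac{8\omega_i\epsilon}{\eta}>\omega_im\log n\ge\frac12\log n .
\]
Since $n\ge256$, this gives $J_i\ge50\log n\ge277$ and $1/\delta_i\le J_i$. Also $a_i\le J_i$, so $|F_i|\le2nJ_i$. Hence
\[
\frac{13\,|F_i|\,d_iJ_i}{8\delta_i^2}\le4n^2J_i^4\le4e^{J_i/25}J_i^4\le e^{J_i/4},
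\qquad\text{that is,}\qquad
\frac{\delta_i}{4\xi_i}\ge\frac{d_iJ_i}{32\delta_i}.
\]
One of the inequalities \eqref{eq:stuck} fails for $i$, and $J_i/(32\delta_i)\ge4$. In either case,
\[
U_i+d_iN_i\ge\frac{d_iJ_i}{64\delta_i}=\frac{\omega_i\Sigma^2r^2}{512\,\eta\epsilon}.
\]
Summing over $I$ gives at least $2^{-15}\Sigma^2R^2/(\eta\epsilon)$. The bound on $\eta$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

Measure depth from the centroid $o$. If $L$ is odd, discard a leaf of least depth. This removes at most $\sigma/3$ from the sum defining $\sigma$. List the remaining $2h$ leaves branch by branch, where $h=\lfloor L/2\rfloor$, and pair positions $j$ and $j+h$. A branch contains at most $h$ leaves, so the members of each pair lie in different branches. In each pair designate a member of greatest depth, and call that depth $H$. The sum of $\sqrt H$ over the pairs is at least $\sigma/3$.

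Give the branches independent uniform signs. Keep a pair if its designated member lies in a positive branch and the other lies in a negative branch. Each pair is kept with probability $1/4$. We can thus fix signs for which the sum of $\sqrt H$ over the kept pairs is at least $\sigma/12$.

For $i\ge0$, consider the kept pairs with $16^i\le H<16^{i+1}$. Let $A_+^i$ consist of their designated members and $A_-^i$ of the others. Set $d_i=16^i$ and omit empty classes. There are at most $1+\log_{16}d(G)$ classes, and $\sum_ia_i\sqrt{d_i}\ge\sigma/48$.

Let $E_i$ be the set of edges whose deeper endpoint has depth in $(16^{i-1},16^i]$. These sets are disjoint. A path between $A_+^i$ and $A_-^i$ passes through $o$, so it contains at least $d_i/2$ edges of $E_i$. For fixed $i$, the alternations occupy disjoint segments of the walk through $k_1,\dots,k_T$. The walk thus crosses edges of $E_i$ at least $d_iN_i/2$ times, and $\sum_id_iN_i\le2M$. Finally, $\sum_iU_i\le T\le M$. \qed

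\subsection{Proof of Lemma~\ref{lem:patch}}

Write $\lambda_k=\lambda_k^{t_0}$. Define the logarithmic upward messages at time $t_0$ by
\begin{align*}
g_k&=\lambda_k+\eta\log\mu_k &&\text{for }k\in\Gamma,\\
f_v(x_u)&=\eta\log\sum_{x_v}\exp\big((g_v(x_v)-C^{(u,v)}(x_u,x_v))/\eta\big)&&\text{for }u\to v,\\
g_u&=\sum_{v:\,u\to v}f_v&&\text{for free }u .
\end{align*}
The oscillation of $f_v$ is at most $\|C^{(u,v)}\|_\infty$.

Put $\pi_v=P_v(\bB^{t_v})$ and $B_{uv}=P_{u,v}(\bB^{t_v})$. The conditional law of $x_v$ given $x_u$ depends only on the dual variables at or below $v$. By admissibility, it is the same at times $t_v$ and $t_0$. Under $B_{uv}$ it therefore equals $\exp((g_v-C^{(u,v)}-f_v)/\eta)$. Its entropy is at most $\log n$, so
\begin{align*}
\langle C^{(u,v)},B_{uv}\rangle
&\le\langle g_v,\pi_v\rangle-\langle f_v,P_u(\bB^{t_v})\rangle+\eta\log n\\
&\le\langle g_v,\pi_v\rangle-\langle f_v,\pi_u\rangle+\eta\log n+\tfrac12\|C^{(u,v)}\|_\infty\|\bB^{t_v}-\bB^{t_u}\|_1 .
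\end{align*}
Sum over the edges. The inner products cancel at every free vertex except the root. At the root $g=\eta\log\pi$, so the remaining term $-\langle g,\pi\rangle$ is at most $\eta\log n$. At a leaf, \eqref{eq:facts} gives
\[
\langle g_k,\pi_k\rangle\le\langle\lambda_k,\pi_k\rangle\le\langle g_k,\mu_k\rangle+\eta\log n+\tfrac R2\|\pi_k-\mu_k\|_1 .
\]
Altogether,
\[
\sum_{u\to v}\langle C^{(u,v)},B_{uv}\rangle\le\Phi^{t_0}+\eta(m+L)\log n+\cE/2 .
\]

We now use \citet[Lemma 7]{anr}. Given a nonnegative $n\times n$ matrix $B$ and probability vectors $p,p'$, it provides in $\cO(n^2)$ operations a coupling $\widehat B$ of $p$ and $p'$ with
\begin{equation}\label{eq:anr}
\|\widehat B-B\|_1\le2\big(\|B\ind-p\|_1+\|B^{\mathsf T}\ind-p'\|_1\big).
\end{equation}
Apply this to each $B_{uv}$, with targets $(\pi_u,\pi_v)$ if $v$ is free and $(\pi_u,\mu_v)$ if $v$ is a leaf. The total cost increases by at most $2\cE$. The rounded matrices have consistent marginals, so they are the edge marginals of a Markov law $\widehat\bB$ on the tree. This law is feasible, and its free marginals are the vectors $\pi_v$. \qed

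\subsection{Proof of Lemma~\ref{lem:count}}

Let $\gamma_j$ be the value of $\OPT-\Phi$ at the start of round $j$. By \eqref{eq:facts}, the sequence $\gamma_j$ is nonnegative and nonincreasing. In a bad round, feasibility of $\widehat\bB$ and Lemma~\ref{lem:patch} give
\[
\max\{\gamma_j,\epsilon\}\le\langle\bC,\widehat\bB\rangle-\Phi^{t_0}\le\epsilon/2+3\cE ,
\]
so $\cE\ge\max\{\gamma_j,\epsilon\}/6$. Condition on the earlier rounds. By Markov's inequality, the hypothesis and \eqref{eq:facts},
\[
\Prob(\text{round $j$ is bad})\le\frac{72Q}{\eta}\;\E\Big[\frac{\gamma_j-\gamma_{j+1}}{\max\{\gamma_j,\epsilon\}^2}\Big].
\]
Along every trajectory,
\[
\sum_j\frac{\gamma_j-\gamma_{j+1}}{\max\{\gamma_j,\epsilon\}^2}\le\int_0^\infty\frac{dx}{\max\{x,\epsilon\}^2}=\frac2\epsilon .
\]
The expected number of bad rounds is thus at most $144Q/(\eta\epsilon)=576\,Q\,m\log n/\epsilon^2$. \qed

\end{document}
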